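\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}

\title{\bf\Large Minimal Experiments for Generic Identification of Long-Term Causal Effects with One Proxy of a Categorical Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the experiment can be in proximal data fusion, which combines a short-term experiment with confounded observational data. All variables are finite-valued, the latent confounder has a known number $k$ of classes, and a full-rank proxy is recorded only in the observational data. We measure an experiment by the number $N$ of short-term outcome moments it reports, counting at most $k-1$ per treatment--covariate cell. Suppose the unknown error matrix of the proxy is the same in all cells. For almost every distribution, $N<k(k-1)$ leaves an interval of possible long-term means in every cell with fewer than $k-1$ moments, $N=k(k-1)$ leaves finitely many, and $N>k(k-1)$ identifies the long-term means in all cells, tested or not. If the error matrix may depend on a binary treatment, but not on the covariates, the same holds with threshold $2k(k-1)$. For a common error matrix and experiments that supply $k-1$ moments in each tested cell, we also settle the boundary case: $k+1$ cells are necessary and sufficient for generic identification in an untested cell, except in two configurations where $k$ cells suffice.
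\end{abstract}

\section{Introduction}

Randomized experiments often end before the outcome of interest can be measured. Observational records may contain that outcome, but they are subject to unobserved confounding. \cite{athey} showed that the two sources together identify long-term effects when the short-term potential outcome accounts for the confounding. \cite{ghassami} allowed a latent confounder to act on the long-term outcome directly. Their \emph{proximal data fusion} approach needs one proxy of the confounder, where standard proximal causal inference needs two \citep{miao}, and this proxy need not be measured in the experiment. \cite{imbens} developed a related approach based on several short-term outcomes.

These methods ask a great deal of the experiment. Call a pair consisting of a treatment and a covariate stratum a \emph{cell}. The identification formulae use experimental data from every cell that enters the target parameter. Yet trials exclude subgroups, test few of the doses used in practice, and are often available only as published means. This leads us to ask: \emph{What is the smallest experiment with which proximal data fusion can work?}

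We study this question for finite-valued variables, a confounder with a known number $k$ of classes, and a proxy whose error matrix has full column rank. Let $N$ be the number of short-term outcome moments that the experiment reports, counting at most $k-1$ in each cell. If the error matrix may change freely from cell to cell, the requirement of \cite{ghassami} cannot be weakened, because one cell cannot substitute for another. If it is the same in all cells, there is a threshold at
\[
N=k(k-1).
\]
Below the threshold, for almost every distribution, no cell with fewer than $k-1$ moments has an identified long-term mean. Above it, for almost every distribution, all cells do. The threshold does not depend on the number of treatments or strata, or on which cells are tested, and no model links the outcomes or the selection mechanisms of different cells. If a binary treatment may affect the proxy, so that there is one error matrix per arm, the threshold doubles.

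At the threshold the identified set is generically finite, and counting does not decide whether it is a point. We decide this for a common error matrix and experiments in which each tested cell supplies $k-1$ moments. Then $k$ cells suffice if $k=2$, or if $k=3$, the treatment is binary, and both arms are tested in one stratum. In all other cases we construct an open set of distributions with a second explanation of the data, so $k+1$ cells are needed.

The closest work on the design question is that of \cite{kawato}, who asks which variables a short-term experiment should measure and assumes that it covers both arms in all target strata. \cite{kallus} extend experimental findings beyond the support of a trial through a parametric model for the confounding bias. A single proxy identifies causal effects when its error mechanism is known \citep{kuroki,vollmer}, and the mechanism can be learned from three conditionally independent measurements \citep{hu,deaner}. In our setting it is unknown, and it is learned from an experiment that records neither the proxy nor the confounder. The principle that one generic measurement beyond the dimension gives uniqueness is known in algebraic compressed sensing \citep{breiding,gesmundo}, and we borrow that idea. Those results choose the measurements independently. Ours share parameters within cells and strata, which is why a cell contributes at most $k-1$ and why the arrangement of cells matters at the threshold.

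Section \ref{sec:desc} sets out the model, and Section \ref{sec:review} reviews the approach of \cite{ghassami}. Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:boundary} treat experiments below, above and at the threshold. Section \ref{sec:est} concerns estimation, and Section \ref{sec:conc} concludes. The proofs are in the Supplementary Materials.

\section{Problem Description}
\label{sec:desc}

Let $A$ be a treatment with at least two levels, $X$ the pre-treatment covariates, $M$ the short-term outcome, $Y$ the long-term outcome, $U\in\{1,\dots,k\}$ the latent confounder, and $Z$ its proxy. All variables are finite-valued, $Y$ is real with at least two possible values, and $k\ge2$ is known. The variable $G\in\{O,E\}$ distinguishes the observational from the experimental domain. Potential outcomes are written $M^{(a)}$ and $Y^{(a)}$, and consistency is assumed. The observational domain reveals the distribution of $(X,A,Z,M,Y)$, under which every stratum has positive probability. The information in the experimental domain is described as follows.

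\begin{definition}[Experimental Design]
A design assigns to each cell $c=(a,x)$ a linear space $\mathcal F_c$ of functions of $M$ that contains the constants. The experiment reveals $\E[f(M)\mid A=a,X=x,G=E]$ for the nonconstant $f\in\mathcal F_c$. Put
\[
d_c=\min\{\dim\mathcal F_c,\,k\}-1,\qquad N=\sum_c d_c .
\]
A cell is \emph{tested} if $d_c\ge1$ and \emph{saturated} if $d_c=k-1$.
\end{definition}

A cell for which only the mean of $M$ is published has $d_c=1$. A cell with individual-level data on an outcome with at least $k$ levels is saturated. Our parameters of interest are
\[
\theta_c=\E[Y^{(a)}\mid X=x,G=O],\qquad \theta=\sum_c\lambda_c\theta_c,
\]
with known weights $\lambda_c$. For a binary treatment, $\lambda_{(a,x)}=(2a-1)p(x\mid G=O)$ gives the average treatment effect (ATE). The effect of treatment on the treated is identified if and only if $\sum_xp(x\mid G=O)\theta_{(0,x)}$ is. We maintain the following assumptions from \cite{ghassami}.

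\begin{assumption}[Latent Exchangeability and Positivity]
\label{as:exch}
For all $a$, $A\independent\{Y^{(a)},M^{(a)}\}\mid\{X,U,G\}$. Moreover, $p(U=u,A=a\mid X=x,G=O)>0$ for all $u,a,x$.
\end{assumption}

\begin{assumption}[Internal and External Validity]
\label{as:valid}
For all $a$, $A\independent\{Y^{(a)},M^{(a)}\}\mid\{X,G=E\}$ and $G\independent\{Y^{(a)},M^{(a)}\}\mid X$. Tested cells have positive probability in the experimental domain.
\end{assumption}

\begin{assumption}[Complete Proxy]
\label{as:proxy}
$Z\independent\{M,Y\}\mid\{U,A,X,G=O\}$, and for each cell $c=(a,x)$ the error matrix $K_c=\big(p(z\mid u,a,x,G=O)\big)_{z,u}$ has rank $k$.
\end{assumption}

Products and quotients of vectors are taken entrywise. Let $P_c$ be the matrix with rows indexed by $u$, columns indexed by $(m,y)$, and entries $p(u,a,m,y\mid x,G=O)$. We regard a function of $(m,y)$, such as $Y$ itself, as a column vector, and we put
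\[
v_c=P_c\one,\qquad p_x=\sum_a v_{(a,x)},\qquad \pi_c=v_c/p_x .
\]
Thus $p_x$ is the distribution of $U$ in stratum $x$, and $\pi_c$ is the latent propensity score. Under Assumptions \ref{as:exch}--\ref{as:proxy}, the observational data, the experimental data and the target in cell $c$ are, respectively,
\begin{equation}
\label{eq:data}
K_cP_c,\qquad (1/\pi_c)^\top P_cf\quad(f\in\mathcal F_c),\qquad \theta_c=(1/\pi_c)^\top P_cY .
\end{equation}

We fix the distribution of $X$ and write $\eta=(K_c,P_c)_c$. In each model considered below, $\Omega$ is the set of parameters $\eta$ whose entries are all positive. It is an open subset of an affine space, and ``almost every'' refers to Lebesgue measure on that space. Every $\eta\in\Omega$ arises from a causal model satisfying the assumptions. Indeed, draw $U$ from $p_x$ in both domains, and draw each pair $(M^{(a)},Y^{(a)})$ from the normalized row $U$ of $P_{(a,x)}$. Then, independently, draw $A$ from the latent propensity scores or by randomization, and draw $Z$ from $K_c$.

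The \emph{identified set} at $\eta$ consists of the values of $\theta$ under all distributions in the model that produce the same data in both domains. These competing distributions need not be generic. We say that $\theta$ is \emph{generically identified} if the identified set is a point for almost every $\eta\in\Omega$.

\section{\cite{ghassami} Approach}
\label{sec:review}

The approach of \cite{ghassami} rests on an outcome bridge function, that is, a function $h$ with
\[
\E[Y-h(M)\mid Z,A=a,X=x,G=O]=0 .
\]
By Assumption \ref{as:proxy}, this is equivalent to $P_cY=P_ch$. By \eqref{eq:data}, $\theta_c$ is then the experimental mean of $h(M)$ in the same cell. When the error matrices are unrestricted, this is the only way to identify the mean of a confounded cell.

\begin{proposition}
\label{prop:free}
Under Assumptions \ref{as:exch}--\ref{as:proxy} alone, let $\eta\in\Omega$ and let $c$ be a cell with nonconstant $\pi_c$. Then $\theta_c$ is identified at $\eta$ if and only if $P_cY=P_ch$ for some $h\in\mathcal F_c$. In particular, $\theta_c$ is generically identified if and only if $c$ is saturated.
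\end{proposition}

The sufficiency part is due to \cite{ghassami}. A smaller experiment therefore requires some link between cells. We place the link on the measurement process only, in one of two forms.

\begin{assumption}[Common Error Matrix]
\label{as:common}
$Z\independent\{A,X\}\mid\{U,G=O\}$. That is, $K_c=K$ for all $c$.
\end{assumption}

\begin{assumption}[Treatment-Specific Error Matrix]
\label{as:arm}
$A$ is binary and $Z\independent X\mid\{U,A,G=O\}$. That is, $K_{(a,x)}=K_a$ for all $a,x$.
\end{assumption}

\noindent{\bf Discussion of Assumptions \ref{as:common} and \ref{as:arm}.}
Assumption \ref{as:common} is nondifferential misclassification. Assumption \ref{as:arm} allows a post-treatment proxy, an option pointed out in Remark 6 of \cite{ghassami}. If some covariates affect the proxy directly, our results can be applied within each of their levels. Let $r$ be the number of error matrices, so that $r=1$ under Assumption \ref{as:common} and $r=2$ under Assumption \ref{as:arm}, and put
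\[
D=r\,k(k-1).
\]

\section{A Lower Bound on the Size of the Experiment}
\label{sec:lower}

Suppose for the moment that $r=1$. If $R$ is an invertible $k\times k$ matrix with unit column sums, replacing $(K,P_c)$ by $(KR^{-1},RP_c)$ leaves the observational data unchanged. Such matrices form a family of dimension $k(k-1)$, so fewer moments cannot be expected to determine $K$. A single causal parameter could still require much less than $K$, as it does in Proposition \ref{prop:free}. Our first theorem shows that no such saving is available outside the saturated cells.

\begin{theorem}
\label{thm:lower}
Suppose Assumptions \ref{as:exch}--\ref{as:proxy} hold, together with Assumption \ref{as:common} or \ref{as:arm}. Let $\lambda_c\neq0$ for some unsaturated cell $c$. If $N<D$, then for almost every $\eta\in\Omega$ the identified set of $\theta$ contains an open interval around the true value.
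\end{theorem}

\begin{remark}
The bound holds however many levels the proxy has and however many strata and treatments occur in the observational data. It also holds if $U\independent G\mid X$ is assumed, since the causal models described in Section \ref{sec:desc} satisfy this condition.
\end{remark}

\section{Identification above the Threshold}
\label{sec:upper}

We first illustrate how a tested cell can be informative about an untested one.

\begin{example}
\label{ex:binary}
Let $U$ and $Z$ be binary, and let Assumption \ref{as:common} hold. Put $z_u=p(Z=1\mid U=u,G=O)$, and let $s_c$ and $s_x$ be the observational means of $Z$ in cell $c$ and in stratum $x$. Every function of $U$ is affine in $z_U$. Hence, for $W\in\{M,Y\}$ with $M$ real,
\[
\E[W^{(a)}\mid x,G=O]-\E[W\mid a,x,G=O]=\frac{(s_x-s_c)\operatorname{Cov}(W,Z\mid a,x,G=O)}{V(s_c)},
\]
where $V(s)=(s-z_1)(z_2-s)$. In a cell where the experiment reports the mean of $M$ and the numerator for $W=M$ is nonzero, this reveals $V(s_c)$. Since $V(s)+s^2$ is affine, two such cells with different $s_c$ determine $V$. Taking $W=Y$ then gives $\theta_c$ in every cell.
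\end{example}

The general result matches Theorem \ref{thm:lower} to within one moment, for every design.

\begin{theorem}
\label{thm:upper}
Suppose Assumptions \ref{as:exch}--\ref{as:proxy} hold, together with Assumption \ref{as:common} or \ref{as:arm}. For almost every $\eta\in\Omega$:
\begin{itemize}
\item[(a)] If $N\ge D$, the identified set of $\theta$ is finite.
\item[(b)] If $N>D$, then $\eta$ is identified up to a relabeling of the latent classes. In particular, $p(Y^{(a)}\mid X=x,G=O)$ is identified for every $a$ and $x$.
\end{itemize}
\end{theorem}

\begin{remark}
For $k=3$, experimental means from any seven cells generically suffice under Assumption \ref{as:common}, and means from any thirteen suffice under Assumption \ref{as:arm}. These may all be control cells, and $M$ may be binary. With a binary $M$ and $k\ge3$, an outcome bridge function generically does not exist, and $M$ is not complete for $U$. Thus neither proximal identification theorem of \cite{ghassami} applies, even in the tested cells.
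\end{remark}

\section{Identification at the Threshold}
\label{sec:boundary}

When $N=D$, the finitely many explanations of the data can disagree about the sign of the effect.

\begin{example}
\label{ex:sign}
Let $A$ and $Y$ be binary, let $X,U,Z,M\in\{1,2,3\}$, and let $U$ be uniform in each stratum. The experiment reveals the distribution of $M$ in the three control cells, so $N=D=6$ under Assumption \ref{as:common}. In the first model, $Z$, $M$ and $Y$ are independent given $(U,A,X)$. Each of $Z$ and $M$ equals $U$ with probability $1/2$ and takes each other value with probability $1/4$. The second model is $(KR^{-1},RP_c)$ with $R=-\frac23I+\frac59\one\one^\top$. The remaining probabilities are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{First model}&\multicolumn{2}{c}{Second model}\\
&$u=x$&$u\ne x$&$u=x$&$u\neq x$\\
\midrule
$p(A=0\mid u,x,G=O)$&0.60&0.15&0.10&0.40\\
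$\E[Y^{(0)}\mid u,x]$&0.33&0.33&0.33&0.33\\
$\E[Y^{(1)}\mid u,x]$&0.91&0.10&0.06&0.40\\
\bottomrule
\end{tabular}
\end{center}
The entries of $KR^{-1}$ are $1/12$ and $11/24$. Also $RP_c>0$, because every entry of $P_c$ is less than $5/6$ of its column sum. The experimental data agree by \eqref{eq:data}, since $R^\top(10,\frac52,\frac52)^\top=(\frac53,\frac{20}3,\frac{20}3)^\top$. The ATE is $1/25$ in the first model and $-13/300$ in the second.
\end{example}

The next theorem determines exactly when this kind of ambiguity occurs on a set of positive measure.

\begin{theorem}
\label{thm:boundary}
Suppose Assumptions \ref{as:exch}--\ref{as:common} hold. Let the design have $J$ tested cells, all saturated, and let $\lambda_c\neq0$ for some untested cell $c$. Then $\theta$ is generically identified if and only if one of the following holds:
\begin{itemize}
\item[(i)] $J\ge k+1$;
\item[(ii)] $J=k=2$;
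\item[(iii)] $J=k=3$, the treatment is binary, and two of the tested cells lie in the same stratum.
\end{itemize}
\end{theorem}

For instance, the design in Example \ref{ex:sign} becomes generically identifying if the control cell of the third stratum is exchanged for the treated cell of the first.

\section{Estimation Strategy}
\label{sec:est}

Let $\Psi(\eta)$ list the matrices $K_cP_c$ and $N$ experimental moments, $d_c$ from each cell, taken for functions that are linearly independent modulo constants. Let $\hat\Psi$ be its empirical version. For $\delta>0$, let $\Omega_\delta$ be the compact subset of $\Omega$ on which all entries, and the $k$ singular values of each error matrix, are at least $\delta$. Let $\hat\eta$ minimize the Euclidean distance $\|\hat\Psi-\Psi(\cdot)\|$ over $\Omega_\delta$.

\begin{proposition}
\label{prop:est}
Under the conditions of Theorem \ref{thm:upper}(b), the following holds for almost every $\eta$ in the interior of $\Omega_\delta$. If $\sqrt n\{\hat\Psi-\Psi(\eta)\}$ has a centered normal limit, then so does $\sqrt n\{\theta(\hat\eta)-\theta(\eta)\}$.
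\end{proposition}

\section{Conclusion and Discussion}
\label{sec:conc}

For a confounder with $k$ classes and a full-rank proxy, the size of the experiment needed for generic identification is governed by the measurement process. With unrestricted error matrices, every cell of interest must be saturated. With one error matrix, or one per arm of a binary treatment, $D=rk(k-1)$ moments are necessary to identify the mean of any unsaturated cell, and $D+1$ are sufficient for all cells at once.

The results have several limits. At $N=D$ we have decided between one and finitely many solutions only in the setting of Theorem \ref{thm:boundary}. The lower bound concerns experiments that do not record $Z$. The positive results are generic and do not give uniform precision: in Example \ref{ex:binary}, for instance, a tested cell with no confounding reveals nothing about $V$. Finally, we have not treated continuous confounders.

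\begin{thebibliography}{99}
\bibitem[Athey et al.(2020)]{athey} Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.
\bibitem[Breiding et al.(2021)]{breiding} Breiding, P., Gesmundo, F., Micha{\l}ek, M., and Vannieuwenhoven, N. (2021). Algebraic compressed sensing. arXiv:2108.13208.
\bibitem[Deaner(2022)]{deaner} Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.
\bibitem[Gesmundo et al.(2025)]{gesmundo} Gesmundo, F., Grosdos, A., and Uschmajew, A. (2025). Identifiability through special linear measurements. arXiv:2505.24328.
\bibitem[Ghassami et al.(2022)]{ghassami} Ghassami, A., Liu, C., Yang, A., Richardson, D., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743, version of September 2025.
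\bibitem[Hu(2008)]{hu} Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics}, 144:27--61.
\bibitem[Imbens et al.(2022)]{imbens} Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.
\bibitem[Kallus et al.(2018)]{kallus} Kallus, N., Puli, A. M., and Shalit, U. (2018). Removing hidden confounding by experimental grounding. arXiv:1810.11646.
\bibitem[Kawato(2026)]{kawato} Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.
\bibitem[Kuroki and Pearl(2014)]{kuroki} Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101:423--437.
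\bibitem[Miao et al.(2018)]{miao} Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.
\bibitem[Rado(1942)]{rado} Rado, R. (1942). A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13:83--89.
\bibitem[Vollmer et al.(2026)]{vollmer} Vollmer, S., Pfister, N., and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIALS}\end{center}

\section{Preliminaries}

\paragraph{Coordinates.}
In each cell choose $f_{c,1},\dots,f_{c,d_c}\in\mathcal F_c$ linearly independent modulo constants. Put $w_{c,j}=P_cf_{c,j}$ and $y_c=P_cY$. The list $\xi=(v_c,w_{c,1},\dots,w_{c,d_c},y_c)_c$ lies in the set $\Xi$ defined by $v_c>0$ and $\one^\top p_x=1$, with the other vectors unrestricted. The functions $1,f_{c,1},\dots,f_{c,d_c},Y$ of $(m,y)$ are linearly independent. Hence $\eta\mapsto\xi$ is an affine surjection between the affine hulls of $\Omega$ and $\Xi$, and a statement that holds for almost every $\xi$ holds for almost every $\eta$.

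We discard at once the null set on which $v_c,w_{c,1},\dots,w_{c,k-1}$ fail to form a basis of $\R^k$ for some saturated $c$. All exceptional sets below are semialgebraic, hence measurable. We often use that a matrix of rational functions with full rank at one point has full rank almost everywhere. We write $v=(v_c)_c$, and $e_1,\dots,e_k$ for the standard basis.

\paragraph{Competing models.}
Let $\mathcal G$ be the group of invertible $k\times k$ matrices $R$ with $\one^\top R=\one^\top$. Under Assumption \ref{as:common} or \ref{as:arm}, a tuple $\bR\in\mathcal G^r$ has one component for each error matrix, and $R_c$ denotes the component that belongs to cell $c$. Thus $\dim\mathcal G^r=D$. Put $\eta^{\bR}=(K_cR_c^{-1},R_cP_c)_c$, and let $\bR\xi$ be obtained by applying $R_c$ to every vector of cell $c$. We call $\bR$ \emph{feasible} if $R_cv_c>0$ for all $c$, and a \emph{relabeling} if all its components equal one permutation matrix. For feasible $\bR$ and $c=(a,x)$, define
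\[
q_c(\bR)=R_c^\top\,\frac{\sum_bR_{(b,x)}v_{(b,x)}}{R_cv_c}.
\]
Then $q_c(I)=1/\pi_c$ and $q_c(\bR)^\top v_c=1$. By \eqref{eq:data}, the experimental moments and the target under $\eta^{\bR}$ are $q_c(\bR)^\top P_cf$ and $q_c(\bR)^\top y_c$. For a set $S$ of cells, let
\begin{align*}
\Sol(\xi)&=\{\bR\text{ feasible}:\ q_c(\bR)^\top w_{c,j}=q_c(I)^\top w_{c,j}\text{ for all }c,j\},\\
\mathcal Q_S(v)&=\{\bR\text{ feasible}:\ q_c(\bR)=q_c(I)\text{ for all }c\in S\}.
\end{align*}
In a saturated cell, the equations defining $\Sol(\xi)$ are equivalent to $q_c(\bR)=q_c(I)$.

\begin{lemma}
\label{lem:reduce}
(a) If $\bR\in\Sol(\xi)$ and $\eta^{\bR}$ has positive entries, then $\eta^{\bR}\in\Omega$ produces the same data as $\eta$.

(b) If $N\ge D$, then for almost every $\eta$, every parameter in the model with the same observational data and the same $N$ moments equals $\eta^{\bR}$ for some $\bR\in\Sol(\xi)$.
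\end{lemma}

\begin{proof}
(a) The products $K_cP_c$, the ranks and the normalizations are preserved. In an unsaturated cell, $1$ and the $f_{c,j}$ span $\mathcal F_c$. In a saturated cell, $q_c(\bR)=q_c(I)$. In both cases all reported moments agree.

(b) At least $rk$ cells are tested, so each error matrix $K$ is shared by at least $k$ cells. (For $r=2$ there are at least $k$ strata.) For almost every $\eta$ their vectors $v_c$ span $\R^k$, so the matrix $P$ obtained by placing their $P_c$ side by side has rank $k$. If $K'P'=KP$, the column space of $K'$ contains that of $K$, and both have dimension $k$. Hence $K=K'R$ with $R$ invertible. Summing columns gives $R\in\mathcal G$, and injectivity of $K'$ gives $P'=RP$. Positivity in the competing model gives feasibility, and equality of the moments gives $\bR\in\Sol(\xi)$.
\end{proof}

\paragraph{Gradients.}
A tangent vector to $\mathcal G^r$ at the identity consists of $r$ matrices $H$ with $\one^\top H=0$. We use their off-diagonal entries as coordinates on $\R^D$. For $m\in\R^k$, the derivative of $q_c(\bR)^\top(v_cm)$ in this direction is
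\[
m^\top\sum_bH_{(b,x)}v_{(b,x)}+(1/\pi_c)^\top\{H_c(v_cm)-m\,(H_cv_c)\}.
\]
Since the columns of each $H$ sum to zero, this equals
\[
\sum_{u\neq u'}\{m(u)-m(u')\}\Big\{\sum_bH_{(b,x)}(u,u')\,v_{(b,x)}(u')-H_c(u,u')\frac{v_c(u')}{\pi_c(u)}\Big\}.
\]
Let $\Gamma_c(m)\in\R^D$ be the vector of coefficients. It is linear in $m$ and vanishes for constant $m$, so we regard $\Gamma_c$ as a map on $\R^k/\langle\one\rangle$. For $r=1$, its $(u,u')$ entry is
\begin{equation}
\label{eq:grad1}
\{m(u)-m(u')\}\{p_x(u')-v_c(u')/\pi_c(u)\}.
\end{equation}
For $r=2$, put $b=1-a$ and suppress $x$. The $(u,u')$ entries in blocks $a$ and $b$ are, respectively,
\begin{equation}
\label{eq:grad2}
-\{m(u)-m(u')\}\,v_a(u')\frac{v_b(u)}{v_a(u)},\qquad\qquad \{m(u)-m(u')\}\,v_b(u').
\end{equation}
For a set $S$ of cells, let $\Gamma_S$ be the map $(m_c)_{c\in S}\mapsto\sum_{c\in S}\Gamma_c(m_c)$.

Multiplying all $v_c$ in a stratum by one positive number rescales $\Gamma_c$ and leaves $q_c$ unchanged. We therefore ignore the normalization $\one^\top p_x=1$ when constructing examples.

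\begin{lemma}
\label{lem:cells}
If $|S|\le rk$, then $\Gamma_S$ is injective for almost every $v$.
\end{lemma}

\begin{proof}
The \emph{row map} at $i$ sends $m$ to the array that equals $m(u)-m(u')$ where $u=i$ and is zero elsewhere. The \emph{column map} at $i$ is defined in the same way with $u'=i$. Both are injective on $\R^k/\langle\one\rangle$. It suffices to find a family $v(\epsilon)$ along which, after rescaling each $\Gamma_c$, the map $\Gamma_S$ has an injective limit as $\epsilon\to0$.

Let $r=1$. Assign distinct classes $u_c$ to the cells of $S$. Put $v_c(u_c)=\epsilon$ for $c\in S$, and set all other entries of $v$ to $1$. Then $\pi_c(u_c)\to0$, while $p_x$ and the other entries of $1/\pi_c$ stay bounded. By \eqref{eq:grad1}, $-\pi_c(u_c)\Gamma_c$ converges to the row map at $u_c$. The rows are distinct, so the limit is injective.

Let $r=2$. By symmetry between the arms, assume that $S$ contains at most $k$ treated cells. Consider two types of stratum with index $i$, in which all entries not mentioned equal $1$. The limits follow from \eqref{eq:grad2}.
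\begin{itemize}
\item Type I has $v_0(i)=\epsilon$ and $v_1(i)=1/\epsilon$. For its control cell, $-\epsilon^2\Gamma_c$ converges to the row map at $i$ in block $0$. For its treated cell, $-\epsilon\Gamma_c$ converges to the column map at $i$ in block $1$. In each case the other block tends to zero.
\item Type II has $v_1(i)=1/\epsilon$. For its control cell, $\epsilon\Gamma_c$ converges to a map whose block $1$ is the column map at $i$.
\end{itemize}
Regard the $k$ rows of block $0$ and the $k$ columns of block $1$ as $2k$ slots. Give type I and distinct indices to the strata whose treated cell is in $S$. The cells of $S$ in these strata then occupy distinct slots. Every other cell of $S$ is a control cell that is alone in its stratum. Give each its own unused slot, with type I for a row and type II for a column. If the limiting map vanishes at $(m_c)$, block $1$ shows that $m_c$ is constant for the cells in column slots. Block $0$ then shows the same for the remaining cells.
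\end{proof}

\begin{lemma}
\label{lem:moments}
Let $0\le n_c\le k-1$ be integers with $\sum_cn_c\le D$. For almost every choice of $v$ and of $n_c$ vectors $w\in\R^k$ in each cell, the functions $\bR\mapsto q_c(\bR)^\top w$ have linearly independent gradients at the identity.
\end{lemma}

\begin{proof}
We use the theorem of \cite{rado} in its linear form: if subspaces $L_1,\dots,L_n$ of $\R^D$ satisfy $\dim\sum_{i\in T}L_i\ge|T|$ for every $T\subseteq\{1,\dots,n\}$, then there are linearly independent vectors $z_i\in L_i$.

Fix $v$ at which Lemma \ref{lem:cells} holds for every $S$ with $|S|\le rk$, and list the image of each $\Gamma_c$ exactly $n_c$ times. A sublist that involves $s$ distinct cells has at most $\min(s,rk)(k-1)$ members, and its span has at least that dimension. Rado's theorem gives independent vectors $\Gamma_c(m)$, which are the gradients for $w=v_cm$. The gradients are rational in $v$ and the vectors $w$, so they are independent almost everywhere.
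\end{proof}

\section{Proofs}

\subsection{Proofs of Sections \ref{sec:review} and \ref{sec:lower}}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Suppose $P_cY=P_ch$ with $h\in\mathcal F_c$. A competing model satisfies $K_c'P_c'(Y-h)=K_cP_c(Y-h)=0$, hence $P_c'Y=P_c'h$. By \eqref{eq:data}, its value of $\theta_c$ is the experimental mean of $h$.

Otherwise, choose $\beta$ orthogonal to $\{P_cf:f\in\mathcal F_c\}$ with $\beta^\top y_c\ne0$. Since $\pi_c$ is nonconstant, there is $\alpha$ with $\one^\top\alpha=0$ and $(1/\pi_c)^\top\alpha\ne0$. Put $R=I+t\alpha\beta^\top$, and replace $(K_c,P_c)$ by $(K_cR^{-1},RP_c)$ in this cell only. For small $t$ the new parameter lies in $\Omega$. The matrix $R$ fixes $P_cf$ for every $f\in\mathcal F_c$, including $v_c$, so all data are unchanged. The target changes by $t\{(1/\pi_c)^\top\alpha\}\beta^\top y_c$.

Finally, for almost every $\eta$, $\pi_c$ is nonconstant, and $y_c\in\{P_cf:f\in\mathcal F_c\}$ exactly when $c$ is saturated.
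\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $c^*$ be unsaturated with $\lambda_{c^*}\neq0$. Apply Lemma \ref{lem:moments} to the $N$ vectors $w_{c,j}$ together with $y_{c^*}$. This is allowed because $d_{c^*}+1\le k-1$ and $N+1\le D$. Taking $y_c=0$ for $c\neq c^*$ shows that
\[
\bR\longmapsto\Big(\big(q_c(\bR)^\top w_{c,j}\big)_{c,j},\ \sum_c\lambda_cq_c(\bR)^\top y_c\Big)\in\R^{N+1}
\]
has a surjective derivative at the identity for some $\xi\in\Xi$, and hence for almost every $\xi$. For such $\xi$, the image of each neighborhood of the identity contains a neighborhood of the true value. We may therefore move the last coordinate over an interval while holding the first $N$ fixed. For $\bR$ near the identity, $\eta^{\bR}$ has positive entries, and Lemma \ref{lem:reduce}(a) applies.
\end{proof}

\subsection{Proofs of Section \ref{sec:upper}}

\begin{lemma}
\label{lem:finite}
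If $N\ge D$, then $\Sol(\xi)$ is finite for almost every $\xi$. If $|S|=rk$, then $\mathcal Q_S(v)$ is finite for almost every $v$.
\end{lemma}

\begin{proof}
Dropping equations enlarges $\Sol(\xi)$, so assume $N=D$. Let $\varphi(\xi)=(q_c(I)^\top w_{c,j})_{c,j}\in\R^D$, and define
\[
\Lambda(\bS,\xi)=(\bS^{-1}\xi,\varphi(\xi)),\qquad(\bS,\xi)\in\mathcal G^r\times\Xi .
\]
The first component takes values in the affine hull of $\Xi$, so the domain and the target have equal dimensions. In the coordinates $(\bS,\zeta)$ with $\zeta=\bS^{-1}\xi$, the map is $(\zeta,\varphi(\bS\zeta))$. Its derivative is therefore nonsingular exactly when the $D$ gradients at $\xi$ are independent, which holds almost everywhere by Lemma \ref{lem:moments}. Consequently preimages of null sets under $\Lambda$ are null.

By Sard's theorem, $\Lambda(\bS,\xi)$ is then a regular value for almost every $(\bS,\xi)$, and its fiber is discrete. This fiber is $\{(\bR\bS,\bR\xi):\bR\in\Sol(\xi)\}$. A discrete semialgebraic set is finite, which proves the first claim. For the second, take $k-1$ vectors $w_{c,j}$ in each cell of $S$ and none elsewhere, and note that $\mathcal Q_S(v)\subseteq\Sol(\xi)$.
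\end{proof}

\begin{lemma}
\label{lem:unique}
If $|T|=rk+1$, then for almost every $v$ the set $\mathcal Q_T(v)$ contains only relabelings.
\end{lemma}

\begin{proof}
We begin with an observation about poles. Let $R\in\mathcal G$ have rows $\rho_u^\top$. Suppose that, as rational functions of $s$,
\begin{equation}
\label{eq:poles}
\sum_{u=1}^k\frac{\gamma'(u)\,\rho_u}{\rho_u^\top(h-sn)}=\sum_{u=1}^k\frac{\gamma(u)\,e_u}{h(u)-s\,n(u)},
\end{equation}
where $\gamma,n>0$ and the ratios $h(u)/n(u)$ are distinct. The right side has $k$ distinct poles, and each term on the left has at most one. So each term on the left accounts for exactly one pole on the right. Comparing residues shows that each $\rho_u$ is a multiple of a standard basis vector. Since $R\in\mathcal G$, it is a permutation matrix.

Next we choose a cell $c=(a,x)\in T$, put $S=T\setminus\{c\}$, and partition the space of $v$ into slices with two properties:
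\begin{itemize}
\item[(P1)] The equations for the cells of $S$ do not change along a slice.
\item[(P2)] On almost every slice, each fixed $\bR$ that is not a relabeling satisfies $q_c(\bR)=q_c(I)$ only on a null set.
\end{itemize}

For $r=1$, take any $c\in T$ and any other cell $c'$ of the same stratum. Write $v_{c'}=sn$ and $v_c=h-sn$, with $\one^\top n=1$. A slice is obtained by varying $s$ while fixing $h$, $n$ and the vectors of all other cells. Then $p_x$ is fixed, and both $q_{c'}(R)$ and $q_{c'}(I)$ are proportional to $1/s$. Hence (P1) holds even if $c'\in S$. On almost every slice the ratios $h(u)/n(u)$ are distinct. If $q_c(R)=q_c(I)$ for infinitely many $s$, then \eqref{eq:poles} holds with $\gamma=p_x$ and $\gamma'=Rp_x$. This gives (P2).

For $r=2$, the number $|T|$ is odd, so some $c\in T$ is the only cell of $T$ in its stratum. A slice is obtained by varying both vectors of that stratum, so (P1) holds. With $b=1-a$, the equation for $c$ is
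\[
R_a^\top\frac{R_bv_b}{R_av_a}=\frac{v_b}{v_a}.
\]
Both sides are rational and homogeneous of degree zero in $(v_a,v_b)$. If they agree on a set of positive measure in the slice, they agree identically. Fix $v_b>0$ and take $v_a=h-sn$ with generic positive $h$ and $n$. By \eqref{eq:poles}, $R_a$ is a permutation matrix. The identity then reads $R_a^\top R_bv_b=v_b$ for all $v_b$, so $R_b=R_a$. This gives (P2).

By Lemma \ref{lem:finite} and Fubini's theorem, almost every slice has a countable dense subset at whose points $\mathcal Q_S(v)$ is finite. Feasibility is an open condition, so by (P1) a member of $\mathcal Q_S(v)$ remains a member at all nearby points of the slice. Hence the union of the sets $\mathcal Q_S(v)$ over the whole slice is countable. By (P2), outside a null subset of the slice, only the relabelings in this union satisfy the equation for $c$. Fubini's theorem completes the proof.
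\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Part (a) follows from Lemmas \ref{lem:reduce}(b) and \ref{lem:finite}.

For (b), fix a tested cell $c$ and drop the equation involving $w_{c,1}$. At least $D$ equations remain. Their solution set does not depend on $w_{c,1}$, and by Lemma \ref{lem:finite} it is finite for almost every value of the other coordinates. A solution with $q_c(\bR)\neq q_c(I)$ satisfies the dropped equation only if $w_{c,1}$ lies in a particular hyperplane. Therefore, for almost every $\xi$, every $\bR\in\Sol(\xi)$ satisfies $q_c(\bR)=q_c(I)$.

This argument applies to every tested cell. Since $N>rk(k-1)$ and $d_c\le k-1$, there are at least $rk+1$ of them. By Lemma \ref{lem:unique}, $\Sol(\xi)$ contains only relabelings, and Lemma \ref{lem:reduce}(b) identifies $\eta$ up to relabeling. The distribution of $Y^{(a)}$ is obtained by replacing $Y$ in \eqref{eq:data} with indicators of its values.
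\end{proof}

\subsection{Proofs of Section \ref{sec:boundary}}

Throughout this subsection $r=1$ and $S$ is a set of $k$ cells.

\begin{lemma}
\label{lem:exception}
In cases (ii) and (iii) of Theorem \ref{thm:boundary}, $\mathcal Q_S(v)$ contains only permutation matrices for almost every $v$.
\end{lemma}

\begin{proof}
For $R\in\mathcal Q_S(v)$, define
\[
f*h=R^\top\{(R^{-\top}f)(R^{-\top}h)\},\qquad B(f,h)=f*h-fh .
\]
The product $*$ on $\R^k$ is commutative and associative with unit $\one$. Thus $B$ is symmetric and bilinear, and $B(\one,\cdot)=0$. For $c\in S$ we have $R^{-\top}(1/\pi_c)=Rp_x/Rv_c$. It follows that $v_c^\top\{(1/\pi_c)*f\}=p_x^\top f$, that is,
\begin{equation}
\label{eq:B}
v_c^\top B(1/\pi_c,f)=0\qquad\text{for all }f\in\R^k .
\end{equation}
It suffices to show $B=0$. Indeed, $R^{-\top}$ is then an automorphism of $\R^k$ with the entrywise product, so it permutes the minimal idempotents $e_1,\dots,e_k$.

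\emph{Case (ii).} Almost everywhere, both vectors $1/\pi_c$ are nonconstant and the two vectors $v_c$ are independent. Expanding $1/\pi_c$ in the basis $\one,e_1$, we obtain $v_c^\top B(e_1,e_1)=0$ from \eqref{eq:B} for both cells. Hence $B=0$.

\emph{Case (iii).} Let $v_0,v_1$ belong to the stratum with both arms in $S$, and put $o=v_1/v_0$. The inverse propensity scores there are $\one+o$ and $\one+1/o$. The equations for these two cells give $R^{-\top}o=Rv_1/Rv_0$ and $R^{-\top}(1/o)=Rv_0/Rv_1$. Hence $o*(1/o)=\one$ and $B(o,1/o)=0$.

Let $c$ be the third cell, which lies in another stratum. The following conditions hold almost everywhere. The entries of $o$ are distinct, so that $\one,o,1/o$ is a basis. In this basis, $1/\pi_c$ has nonzero coefficients on $o$ and $1/o$. The vectors $v_0,v_c,v_c/o$ are independent.

Put $b_+=B(o,o)$ and $b_-=B(1/o,1/o)$. By \eqref{eq:B},
\[
v_0^\top b_+=v_c^\top b_+=v_c^\top b_-=0 .
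\]
Write $o*o=o^2+b_+=\beta_0\one+\beta_1o+\beta_2/o$. Multiplying by $1/o$, first in the product $*$ and then entrywise, gives
\[
o=\beta_0/o+\beta_1\one+\beta_2(o^{-2}+b_-),\qquad o+b_+/o=\beta_0/o+\beta_1\one+\beta_2o^{-2}.
\]
Therefore $b_+/o=-\beta_2b_-$. So $b_+$ is also orthogonal to $v_c/o$, and $b_+=0$. The entries of $o$ are now the three roots of $t^3-\beta_1t^2-\beta_0t-\beta_2$. Their product $\beta_2$ is nonzero, so $b_-=0$ and $B=0$.
\end{proof}

\begin{lemma}
\label{lem:twin}
Let $k\ge3$, and suppose $S$ is not as in case (iii). There exist $v$ and $R\in\mathcal Q_S(v)$ such that $R$ is not a permutation matrix and $\Gamma_S$ is bijective at $v$.
\end{lemma}

\begin{proof}
Call a stratum \emph{full} if all its cells are in $S$. We first select some \emph{core} strata, containing $k_0$ cells of $S$. For these strata we prove the lemma with $k_0$ latent classes, and we arrange that the $k_0\times k_0$ matrix $Q=(1/\pi_c(u))_{c,u}$ of their cells in $S$ is invertible. Step 3 adds the other classes and strata.

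\emph{Step 1: no stratum is full, or the treatment has at least three levels.}
If no stratum is full, let the core be all strata that meet $S$. Otherwise let it be one full stratum. In either case $k_0\ge3$. Number the core cells of $S$ by $c=1,\dots,k_0$, and for $0<\epsilon<1$ put
\[
v_c=\one+(\epsilon-1)e_c,\qquad \tau=-\frac{k_0-1+\epsilon}{1+(k_0-1)\epsilon},\qquad R_\circ=\tau I+\frac{1-\tau}{k_0}\one\one^\top .
\]
The matrix $R_\circ$ is symmetric and fixes $\one$. It is not a permutation matrix, since it has the eigenvalue $\tau<-1$. Direct calculation gives
\[
R_\circ v_c=-\tau\epsilon\,\one+\tau(\epsilon-1)e_c=\frac{-\tau\epsilon}{v_c}>0,\qquad\text{and so}\qquad R_\circ^\top\frac1{R_\circ v_c}=\frac{R_\circ v_c}{-\tau\epsilon}=\frac1{v_c}.
\]
In a full core stratum, $p_x$ is a multiple of $\one$. In a core stratum that is not full, make $p_x=k_0^2\one$ by dividing the remainder equally among its cells outside $S$. All entries of $v_c$ and $R_\circ v_c$ are less than $k_0$, so the remainder is positive both before and after applying $R_\circ$. In both situations $q_c(R_\circ)=q_c(I)$. As $\epsilon\to0$, $-\pi_c(c)\Gamma_c$ converges to the row map at $c$, so bijectivity holds for small $\epsilon$. Finally, $Q$ is a positive multiple of $\one\one^\top+(1/\epsilon-1)I$, which is invertible.

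\emph{Step 2: the treatment is binary and some stratum is full.}
Here $k\ge4$, since case (iii) is excluded. Let the core consist of that stratum together with either a second full stratum or two strata with one cell of $S$ each. Thus $k_0=4$. Index the classes and the four cells by $\mathbb Z_4$, with cells $0$ and $2$ in the first stratum. For a positive probability vector $g$ on $\mathbb Z_4$, put $v_c(u)=g(u-c)$, and give the other arm in the stratum of $c$ the vector $v_{c+2}$. Then
\[
1/\pi_c(u)=1+o(u-c),\qquad o(u)=g(u+2)/g(u).
\]
Write $\hat g_j=\sum_ug(u)\mathrm i^{ju}$. Suppose that $g'$ is another such vector, with odds $o'$, and that
\begin{equation}
\label{eq:fourier}
\hat g_j\overline{\hat o_j}=\hat g'_j\overline{\hat o'_j}\neq0,\qquad j=0,1,2 .
\end{equation}
Let $R_\circ$ be the circulant matrix with Fourier multipliers $\hat g_j'/\hat g_j$. It is real and invertible, has unit column sums, and satisfies $R_\circ g=g'$ and $R_\circ^\top o'=o$. Hence it is feasible, and $q_c(R_\circ)=q_c(I)$ for the four cells. The circulant matrix $Q$ is invertible because no Fourier coefficient of $\one+o$ vanishes.

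To solve \eqref{eq:fourier}, restrict attention to $g(0)>g(2)$ and $g(1)>g(3)$. This region has smooth coordinates $(\delta,\mu,\sigma)$, with $|\delta|<1$ and $|\sigma|<\mu$, defined by
\[
g(0)+g(2)=\frac{1+\delta}2,\qquad\frac{\{g(0)-g(2)\}^2}{g(0)g(2)}=\mu+\sigma,\qquad\frac{\{g(1)-g(3)\}^2}{g(1)g(3)}=\mu-\sigma .
\]
Writing $s=\mu+\sigma$ and $t=\mu-\sigma$, we have $\hat g_0=1$, $\hat o_0=2\mu+4$, $\hat g_2=\delta$, $\hat o_2=2\sigma$, and
\[
\hat g_1=\frac{1+\delta}2\sqrt{\frac s{s+4}}+\mathrm i\,\frac{1-\delta}2\sqrt{\frac t{t+4}},\qquad \hat o_1=-\sqrt{s(s+4)}-\mathrm i\sqrt{t(t+4)} .
\]
Take $\sigma>0$ and put $\kappa=\delta\sigma$. For $j=0,1,2$, the products in \eqref{eq:fourier} are $2\mu+4$, $-(\mu+\kappa)-\mathrm i\Phi$ and $2\kappa$, where
\[
\Phi=\Phi_{\mu,\kappa}(\sigma)=\sqrt{\frac{\mu^2-\sigma^2}{(\mu+4)^2-\sigma^2}}\ \Big(\sigma-\frac{\kappa(\mu+4)}\sigma\Big).
\]
Let $0<\kappa<\mu^2/(\mu+4)$. On the interval $\sqrt{\kappa(\mu+4)}<\sigma<\mu$ we have $0<\delta<1$, and $\Phi_{\mu,\kappa}$ is positive and tends to zero at both ends. Every $\sigma$ in this interval that does not maximize $\Phi_{\mu,\kappa}$ therefore has a partner $\sigma'\ne\sigma$ with the same value. This solves \eqref{eq:fourier} for a nonempty open set of vectors $g$. The matrix $R_\circ$ has the positive eigenvalue $\delta'/\delta=\sigma/\sigma'\neq1$, so it is not a permutation matrix.

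For $g\propto(\epsilon,1,1,1)$, the rescaled maps $\Gamma_c$ again converge to the four row maps. Hence bijectivity holds for almost every $g$, and in particular for some $g$ in this open set.

\emph{Step 3: extension.}
Put $R=R_\circ\oplus I_{k-k_0}$. Extend the vectors of the core strata by positive entries, to be chosen below. In every other stratum, let the first $k_0$ entries of all its vectors $v_c$ equal one fixed core vector. There $\pi_c$ is constant on the first $k_0$ classes, both before and after applying $R$. Since $R_\circ^\top\one=\one$, we have $R\in\mathcal Q_S(v)$ for every positive choice of the remaining entries.

We choose these entries to make $\Gamma_S$ surjective, which suffices because its domain has dimension $D$. Split the coordinates $(u,u')$ into three groups: those with $u>k_0$, those with $u\le k_0<u'$, and those with $u,u'\le k_0$.

For the first group, assign distinct classes $u_c>k_0$ to the $k-k_0$ cells of $S$ outside the core. Put $v_c(u_c)=\epsilon'$, and set the other free entries outside the core to $1$. As $\epsilon'\to0$, each $-\pi_c(u_c)\Gamma_c$ converges to a map onto row $u_c$. These limits span the first group.

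For the second group, fix $u'>k_0$. By \eqref{eq:grad1}, modulo the first group, the vector $\Gamma_c(e_{u'})$ of a core cell is supported on the pairs $(u,u')$ with $u\le k_0$, and its entries are $v_c(u')\{1/\pi_c(u)-1/\pi_c(u')\}$. With $z=(1/\pi_c(u'))_c$, these $k_0$ vectors are independent if
\[
\det(Q-z\one^\top)=\det(Q)\,(1-\one^\top Q^{-1}z)\neq0 .
\]
Choose a coordinate $c$ in which $\one^\top Q^{-1}$ is nonzero. Make $v_c(u')$ small, and set the other core entries for class $u'$ to $1$. Then $z_c$ is large and the other coordinates of $z$ stay bounded, so the determinant is nonzero. Do this for every $u'>k_0$.

Modulo the first two groups, the core cells span the third, by the bijectivity established in Step 1 or 2. The limiting map is therefore surjective, and so is $\Gamma_S$ for small $\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
Here $N=J(k-1)$. The cases $J<k$ and $J>k$ follow from Theorems \ref{thm:lower} and \ref{thm:upper}. Let $J=k$, and let $S$ be the set of tested cells. Cases (ii) and (iii) follow from Lemmas \ref{lem:reduce}(b) and \ref{lem:exception}.

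In every other case, take $v$ and $R$ from Lemma \ref{lem:twin}, and normalize $v$. We first complete them to two parameters in $\Omega$. Let $z$ and $\omega$ be positive probability vectors on the values of $Z$ and $(M,Y)$, and let $K_\circ$ be any error matrix of rank $k$. Choose matrices $\Delta_c$ with $\Delta_c\one=0$ and $\Delta_cf_{c,j}=e_j$ for $j\le d_c$. Define $\eta$ by
\[
K=(1-\nu)z\one^\top+\nu K_\circ,\qquad P_c=v_c\omega^\top+\nu\Delta_c .
\]
For small $\nu>0$, both $\eta$ and $\eta^R$ have positive entries. The matrix $K$ has rank $k$, since $K\alpha=0$ implies first $\one^\top\alpha=0$ and then $K_\circ\alpha=0$. For $c\in S$, the vectors $v_c,w_{c,1},\dots,w_{c,k-1}$ form a basis. Since $\Gamma_S$ is bijective, the $D$ moment gradients at $\eta$ are independent.

Now regard $\eta^R$ as the true parameter. Then $R^{-1}$ is a solution of its $D$ moment equations at which the Jacobian is nonsingular. By the implicit function theorem, every $\tilde\eta$ in some open neighborhood of $\eta^R$ has a solution $\tilde R$ near $R^{-1}$, which depends only on the vectors $\tilde v_c$ and $\tilde w_{c,j}$. After shrinking the neighborhood, $\tilde R\in\mathcal Q_S(\tilde v)$ is not a permutation matrix, and $\tilde\eta^{\tilde R}\in\Omega$. By Lemma \ref{lem:reduce}(a), $\tilde\eta$ and $\tilde\eta^{\tilde R}$ produce the same data.

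Let $c^*$ be untested with $\lambda_{c^*}\neq0$. Lemma \ref{lem:unique}, applied to $S\cup\{c^*\}$, shows that $q_{c^*}(\tilde R)\neq q_{c^*}(I)$ almost everywhere in the neighborhood. The two values of $\theta$ differ by
\[
\sum_c\lambda_c\{q_c(\tilde R)-q_c(I)\}^\top\tilde y_c ,
\]
which is then a nonzero linear function of $(\tilde y_c)_c$. Hence $\theta$ fails to be identified at almost every point of a nonempty open subset of $\Omega$.
\end{proof}

\subsection{Proofs of Section \ref{sec:est}}

\begin{proof}[Proof of Proposition \ref{prop:est}]
The proof of Theorem \ref{thm:upper}(b) uses only the data in $\Psi$. Thus, for almost every $\eta$, the equation $\Psi(\eta')=\Psi(\eta)$ holds only for relabelings of $\eta$. By compactness, $\hat\eta$ converges to $\eta$ in probability after a suitable relabeling, which changes neither $\Psi$ nor $\theta$.

The derivative of $\Psi$ is injective at almost every $\eta$. To see this, let $(\dot K,\dot P)$ lie in its kernel, with $K$ and $P$ as in the proof of Lemma \ref{lem:reduce}(b). Then $\dot KP+K\dot P=0$. Since $P$ has a right inverse and $K$ is injective, $\dot K=-KH$ and $\dot P=HP$ for some matrix $H$. Moreover, $\one^\top\dot K=0$ gives $\one^\top H=0$. By Lemma \ref{lem:moments} the moment gradients span $\R^D$, so $H=0$ for each error matrix.

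Hence $\Psi$ embeds a neighborhood of $\eta$ as a smooth manifold. Nearest-point projection onto this manifold is smooth near $\Psi(\eta)$. With probability tending to one, $\theta(\hat\eta)$ is therefore a fixed smooth function of $\hat\Psi$ whose value at $\Psi(\eta)$ is $\theta(\eta)$. The delta method gives the result.
\end{proof}

\end{document}
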